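\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Err}{\mathrm{Err}}

\title{Ranking Policies for All Loss-Averse and Inequality-Averse Planners at Once: Sharp Rates Under Arbitrary Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner who is averse to losses and to inequality judges a policy by the joint distribution of income changes and final incomes. Existing tests of agreement among such planners also fix the signs of four cross derivatives of the value function. We show that inference needs none of these restrictions. Normalize value functions to $[0,1]$, and let $p_j$ be the population share of the $j$th doubling bracket of income. With $n$ independent observations per policy, the minimax error in estimating the welfare difference for all planners at once, and the minimax regret in advising them, are of exact order $\sum_j\min\{p_j,\sqrt{p_j/n}\}$. The worst case is over all pairs of joint distributions with the given income marginal. The rate is $n^{-1/2}$ if and only if $\sum_j\sqrt{p_j}<\infty$, which holds whenever log income has finite variance. If inequality aversion is dropped and incomes are atomless, minimax regret is at least $1/20$ at every sample size. Uniformity over reference points that are linear in $d$ covariates, and over targeting rules of VC dimension $d$, adds at most a term of order $\sqrt{d/n}$. We also give a consistent dominance test, computed by linear programming, whose asymptotic size is controlled uniformly under a uniform version of the summability condition.
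\end{abstract}

\noindent\textbf{JEL class:} C12, C14, D04, D63

\section{Introduction}\label{sec:intro}

An analyst who evaluates a policy experiment rarely knows the preferences of the people who will act on the report. Two qualitative features are widely accepted. A loss counts for more than a gain of the same size \citep{TK91}, and an extra unit of income counts for more when it goes to someone poorer \citep{Atk70}. These features leave an infinite-dimensional family of objectives open. This paper asks how much data are needed to advise every planner in that family from a single experiment.

\citet{Firpo} rank distributions of gains and losses under loss aversion. \citet{KKP}, henceforth KKP, add final incomes. They measure welfare by the mean of a value function $v(x,z)$, where $x$ is a gain or loss and $z$ is income, and they propose six dominance criteria with bootstrap tests. Their main criterion is meant to capture loss aversion in $x$ and inequality aversion in $z$. Following \citet{AB82}, it also fixes the signs of $v_{xz}$, $v_{xxz}$, $v_{xzz}$ and $v_{xxzz}$. These signs reduce the comparison to integrals of the joint distribution function, for which a central limit theorem is available. They also exclude natural objectives, such as the normalized poverty gap when the poverty line is higher for people who have suffered a loss.

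There is reason to fear that some such restriction is unavoidable. Under a progressive reform of a tax schedule, gains fall as incomes rise, so the data lie on a decreasing curve in the $(x,z)$ plane. On such a curve, monotonicity in the two arguments places no restriction on the values of $v$ at the sample points. The distribution also has no density, so approximation arguments based on Lebesgue measure do not apply.

We show that inequality aversion is enough to overcome this difficulty, whatever the dependence between gains and incomes. Divide incomes into the brackets $[2^j,2^{j+1})$, with one more bracket for zero, and let $p_j$ be their population shares. The main result (Theorem~\ref{thm:main}) concerns value functions normalized to $[0,1]$ and two independent samples of size $n$. In the worst case over joint distributions with a given income marginal, the best attainable error and the best attainable regret, both taken over all planners at once, lie within universal constants of
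\[
\sum_j\min\left\{p_j,\sqrt{p_j/n}\right\}.
\]
This holds for every income distribution and every $n$. Advising all loss-averse and inequality-averse planners is therefore about as hard as estimating a coarse histogram of income. The parametric rate is attained exactly when $\sum_j\sqrt{p_j}<\infty$ (Corollary~\ref{cor:donsker}), a condition met by lognormal incomes and by Pareto incomes of any index. The conclusion is due to inequality aversion. With loss aversion alone and atomless incomes, minimax regret does not tend to zero (Theorem~\ref{thm:loss}).

Planners may also disagree about the point from which losses are measured \citep{KR06}, and they may wish to assign different policies to different people. Theorem~\ref{thm:ref} gives a bound that is uniform over value functions, over a family of reference points and over a family of targeting rules, when the last two families have finite combinatorial dimension. The costs of the three kinds of uniformity add. In particular, when $\sum_j\sqrt{p_j}$ is bounded, all planners can be served at the rate that \citet{KT18} show to be optimal for one utilitarian planner. Finally, Theorem~\ref{thm:test} provides a test of dominance under loss aversion and inequality aversion alone. It allows atoms and unbounded support, and it controls asymptotic size uniformly over families of distributions for which $\sum_j\sqrt{p_j}$ converges uniformly.

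Earlier tests of bivariate welfare dominance also sign the cross derivatives \citep{DSY06,Perez18}. A more recent line of work obtains statistical guarantees by regularizing or relaxing the order \citep{Rioux24,Light26}. We leave the order unchanged. The regret criterion comes from \citet{Manski04}, and \citet{KT21} apply it to a given rank-dependent welfare function. Our upper bounds use only the ordering of gains. They therefore apply as well when $x$ is an ordinal attribute such as health, as in \citet{GM12}.

The paper also relates to empirical process theory. Entropy bounds are known for coordinatewise monotone functions under Lebesgue measure \citep{GW07} and for jointly convex functions \citep{Bron76,GS13}. Neither covers functions that are monotone in one argument and concave in the other under an arbitrary measure. The bound for this class in Lemma~\ref{lem:code} is our main technical step, and to our knowledge it is new. It rests on the fact that an increasing path of bounded, Lipschitz, concave functions can make only $O(\eps^{-3/2})$ moves of size $\eps$. To count the moves we smooth the functions first, an idea borrowed from the approximation of convex bodies \citep{Dud74}. Conditions of the form $\sum_j\sqrt{p_j}<\infty$, and the partitioning behind them, appear in the Borisov--Durst theorem \citep[see][]{Dud99}, in \citet{GZ86} and in \citet{vdV96}.

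Section~\ref{sec:main} sets out the model and the main theorem. Section~\ref{sec:loss} removes inequality aversion. Section~\ref{sec:ref} treats reference points and targeting, Section~\ref{sec:test} develops the test, and Section~\ref{sec:concl} concludes. All proofs are in the appendix.

\section{Loss and Inequality Aversion Sensitive Rankings}\label{sec:main}

A policy is described by the distribution $F$ of $(X,Z)$ on $\R\times[0,\infty)$, where $X$ is the gain or loss and $Z$ is final income. We write $F^2$ for the income marginal. A planner with value function $v$ assigns the policy the social value $W_v(F)=\int v\,dF$.

\begin{definition}[Value functions]\label{def:v}
A value function is a continuous map $v:\R\times[0,\infty)\to[0,1]$ that is non-decreasing in each argument. It is
\begin{itemize}
\item loss averse if $v(-x,z)-v(-x',z)\ge v(x',z)-v(x,z)$ for all $0\le x\le x'$ and all $z$;
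\item inequality averse if $v(x,\cdot)$ is concave for every $x$.
\end{itemize}
The two classes are denoted by $\V_L$ and $\V_I$, and $\V_{LI}=\V_L\cap\V_I$.
\end{definition}

For smooth $v$ these are the loss aversion and concavity conditions of KKP. The range $[0,1]$ fixes the unit in which errors are measured. It involves no loss of generality when outcomes are bounded, as they are in KKP: a continuous function with these properties on $[-a,a]\times[0,a]$ can be rescaled and then extended by projecting onto that rectangle. KKP also require $v(-x,z)\le0\le v(x,z)$ for $x>0$. Imposing this up to an additive constant would not change Theorem~\ref{thm:main}, since the functions in our lower bounds satisfy it after subtracting one.

As an example, let $\ell>0$ be a continuous non-increasing poverty line that is constant on $[0,\infty)$, and put
\[
v(x,z)=\min\{z/\ell(x),\,1\}.
\]
This is one minus the normalized poverty gap of \citet{FGT84}, and it belongs to $\V_{LI}$. A loss lowers the marginal value of income for the very poor and raises it for those between the old and the new line. Unless $\ell$ is constant, $v$ is neither submodular nor supermodular, so all six classes of KKP exclude it.

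We compare two policies through $\Delta(v)=W_v(F_A)-W_v(F_B)$, using the following data.

\begin{enumerate}[label=\textbf{A\arabic*},series=ass]
\item\label{A1} There are two independent i.i.d.\ samples, of sizes $n_A$ and $n_B$, from $F_A$ and $F_B$.
\end{enumerate}

\noindent The empirical distributions are $\hat F_A$ and $\hat F_B$, and $\hat\Delta(v)=W_v(\hat F_A)-W_v(\hat F_B)$.

\begin{definition}[Simultaneous error and regret]\label{def:risk}
Let $\U$ be a class of value functions, let $G$ be an income distribution, and let $n_A=n_B=n$. An estimator reports a number $\tilde\Delta(v)$ for each $v\in\U$. A recommendation reports, for each $v\in\U$, the share $\rho(v)\in[0,1]$ of the population to be assigned to $A$. Define
\begin{align*}
\Err_n(\U,G)&=\inf_{\tilde\Delta}\ \sup_{F_A^2=F_B^2=G}\ \E\sup_{v\in\U}\,\big|\tilde\Delta(v)-\Delta(v)\big|,\\
\Reg_n(\U,G)&=\inf_{\rho}\ \sup_{F_A^2=F_B^2=G}\ \E\sup_{v\in\U}\,\big[\max\{\Delta(v),0\}-\rho(v)\Delta(v)\big],
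\end{align*}
with outer expectations where needed.
\end{definition}

The supremum over planners is inside the expectation, so the guarantee also covers a planner whose objective is chosen after seeing the data. The procedures may depend on $G$.

\begin{definition}[Doubling brackets]
Let $I_j=[2^j,2^{j+1})$ for $j\in\mathbb Z$, and let $I_{-\infty}=\{0\}$. With $p_j=G(I_j)$, put
\[
R_n(G)=\sum_{j\in\mathbb Z\cup\{-\infty\}}\min\left\{p_j,\sqrt{p_j/n}\right\}.
\]
\end{definition}

\noindent For every $G$ we have $n^{-1/2}\le R_n(G)\le1$, and $R_n(G)\to0$ by dominated convergence. Throughout, $C$ denotes a universal constant whose value may change from line to line.

\begin{theorem}\label{thm:main}
For every distribution $F$, the empirical distribution $\hat F$ of $n$ independent draws satisfies
\begin{equation}\label{eq:upper}
\E\sup_{v\in\V_I}\big|W_v(\hat F)-W_v(F)\big|\le C\,R_n(F^2).
\end{equation}
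Moreover, under \ref{A1}, for every $G$, every $n$ and every class $\U$ with $\V_{LI}\subset\U\subset\V_I$,
\begin{equation}\label{eq:minimax}
\tfrac1{544}\,R_n(G)\le\Reg_n(\U,G)\le\Err_n(\U,G)\le C\,R_n(G).
\end{equation}
If $G$ is atomless, \eqref{eq:minimax} also holds when the policies are required to share a status quo, in the sense that $Z-X$ is non-negative and has the same distribution under both.
\end{theorem}

The upper bounds are attained by the plug-in estimator $\hat\Delta$ and by the recommendation that follows its sign. Neither uses $G$, the brackets or a tuning parameter. The distribution of gains and their dependence on incomes do not appear in \eqref{eq:upper}. The lower bound comes from policies under which richer brackets bear larger losses, which is the pattern of a progressive reform.

Recall that a class is $F$-Donsker if $\sqrt n\,(W_v(\hat F)-W_v(F))$ converges weakly, as a process indexed by the class, to a tight Gaussian limit.

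\begin{corollary}\label{cor:donsker}
Let $\V_{LI}\subset\U\subset\V_I$. For any income distribution $G$, the following are equivalent:
\begin{enumerate}
\item $\sum_j\sqrt{p_j}<\infty$;
\item $\Reg_n(\U,G)=O(n^{-1/2})$;
\item $\U$ is $F$-Donsker for every $F$ with $F^2=G$.
\end{enumerate}
\end{corollary}

By the Cauchy--Schwarz inequality, the first condition holds when $\E[(\log Z)^2;Z>0]<\infty$. Income need not have a finite mean. If the highest income is at most a thousand times the lowest positive income, at most twelve brackets are occupied and $R_n(G)\le\sqrt{12/n}$.

\section{Loss Aversion Without Inequality Aversion}\label{sec:loss}

We next ask what remains of Theorem~\ref{thm:main} when concavity in income is dropped. It is useful to have a measure of how badly dominance fails.

\begin{definition}[Dominance and its violation]
Let $\U$ be a class of value functions that contains a constant. Put $D_\U=\sup_{v\in\U}[-\Delta(v)]\ge0$. We write $F_A\succsim_\U F_B$ if $D_\U=0$.
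\end{definition}

\begin{theorem}\label{thm:loss}
Suppose \ref{A1} holds with $n_A=n_B=n$, and let $G$ be atomless. For every $n$:
\begin{enumerate}
\item $\Reg_n(\V_L,G)\ge1/20$;
\item among pairs with income marginal $G$, if a test of $F_A\succsim_{\V_L}F_B$ has level $\alpha$, then the infimum of its power over the pairs with $D_{\V_L}\ge1/5$ is at most $\alpha$.
\end{enumerate}
Both statements also hold when the policies are required to share a status quo.
\end{theorem}

The cause is the familiar fact that monotone sets in the plane shatter any finite subset of a strictly decreasing curve \citep[see][]{Dud99}. Theorem~\ref{thm:loss} shows that loss aversion, a known income distribution and a common status quo do not remove the problem. A curvature condition in either argument does remove it. In particular, the diminishing sensitivity of prospect theory can replace inequality aversion.

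\begin{corollary}\label{cor:s}
Let $\V_S$ be the class of value functions that are concave in $x$ on $[0,\infty)$ and convex in $x$ on $(-\infty,0]$. Then \eqref{eq:upper} holds with $\V_S$ in place of $\V_I$ and the distribution of $|X|$ in place of $F^2$.
\end{corollary}

\section{Unknown Reference Points and Targeted Policies}\label{sec:ref}

So far the gain $X$ has been treated as observed. In practice it is income minus a reference point, which may be last year's income, an average over several years or a forecast. Let $\omega$ denote an individual record, consisting of final income $Z(\omega)$ and pre-policy information $w(\omega)$. Each theory of the reference point defines a measurable gain $X(\omega)$.

\begin{definition}[Ranking dimension]
The ranking dimension of a family $\mathcal X$ of real functions of $\omega$ is the Vapnik--Chervonenkis (VC) dimension of the sets $\{(\omega,\omega'):X(\omega)\ge X(\omega')\}$, $X\in\mathcal X$.
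\end{definition}

A single function has ranking dimension zero. The family $X_\theta=Z-\theta'w$, $\theta\in\R^d$, has ranking dimension at most $d+1$, because the sets are half-spaces through the origin in the differences of $(Z,w)$. A targeting rule is a measurable function $\pi$ of $w$ that equals one for people assigned to $A$ and zero for people assigned to $B$. We take both families to be countable to avoid questions of measurability. In the linear example, rational $\theta$ give the same suprema as real $\theta$.

\begin{theorem}\label{thm:ref}
Let $\mathcal X$ be a countable family of ranking dimension at most $d_1$, and let $\Pi$ be a countable family of targeting rules of VC dimension at most $d_2$. Let $P$ be any distribution of records, $G$ its income marginal, and $\hat P$ the empirical distribution of $n$ independent draws. Then
\begin{equation}\label{eq:ref}
\E\sup_{v\in\V_I,\;X\in\mathcal X,\;\pi\in\Pi}\left|\int\pi\,v(X,Z)\,d(\hat P-P)\right|\le C\left(R_n(G)+\sqrt{\frac{d_1+d_2}{n}}\right).
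\end{equation}
\end{theorem}

The additive form is not automatic. The gain enters through $v$, which may be arbitrarily steep in $x$, so a small change in the reference point can change a given planner's evaluation a great deal. The proof shows that the \emph{set} of evaluations generated by all planners changes little when few pairs of individuals are reranked.

Both dimensions must appear in \eqref{eq:ref}. Let $w$ be uniform on the $d\ge2$ unit vectors of $\R^d$. The indicator of any set of these vectors is a targeting rule. It is also a limit of functions $v(X_\theta,Z)$ with $v\in\V_{LI}$, obtained by setting some coordinates of $\theta$ to zero and sending the others to infinity. Either way the left side of \eqref{eq:ref} is at least the expected total variation error in the distribution of $w$, which is of order $\min\{1,\sqrt{d/n}\}$.

Now let $P_A$ and $P_B$ be the distributions of records in the two arms of a randomized experiment, with income marginals $G_A$ and $G_B$. The planner $(v,X)$ values the rule $\pi$ at
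\[
W_{v,X}(\pi)=\int\pi\,v(X,Z)\,dP_A+\int(1-\pi)\,v(X,Z)\,dP_B.
\]
Let $\hat\pi_{v,X}$ maximize the sample analogue over $\Pi$.

\begin{corollary}\label{cor:target}
Let $\mathcal X$ and $\Pi$ be as in Theorem~\ref{thm:ref}, and let \ref{A1} hold for the records. Then
\[
\E\sup_{v\in\V_I,\;X\in\mathcal X}\left[\sup_{\pi\in\Pi}W_{v,X}(\pi)-W_{v,X}(\hat\pi_{v,X})\right]\le C\sum_{k\in\{A,B\}}\left(R_{n_k}(G_k)+\sqrt{\frac{d_1+d_2}{n_k}}\right).
\]
\end{corollary}

\section{Statistical inference}\label{sec:test}

We return to an observed gain and test $H_0:F_A\succsim_\U F_B$, where $\U\subset\V_I$ is a non-random class that contains a constant. The leading case is $\U=\V_{LI}$. Let $r=n_An_B/(n_A+n_B)$. Fix a level $\alpha\in(0,1)$, a small $\eta>0$ and positive numbers $\kappa_r\to\infty$. The test has four steps.

\begin{enumerate}
\item Compute $T_n=\sqrt r\,\sup_{v\in\U}[-\hat\Delta(v)]$.
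\item Keep the planners who do not clearly prefer $A$, namely $\hat\U=\{v\in\U:\sqrt r\,\hat\Delta(v)<\kappa_r\}$.
\item Draw independent fair signs $\xi_{ki}\in\{-1,1\}$ and compute $T_n^*=\sup_{v\in\hat\U}\GG^*(v)$, where
\[
\GG^*=\sqrt{\tfrac r{n_B}}\,\GG^*_B-\sqrt{\tfrac r{n_A}}\,\GG^*_A,\qquad
\GG_k^*(v)=\frac1{\sqrt{n_k}}\sum_{i=1}^{n_k}\xi_{ki}\big[v(X_{ki},Z_{ki})-W_v(\hat F_k)\big].
\]
\item Let $c^*$ be the $(1-\alpha)$-quantile of $T_n^*$ given the data. Reject if $T_n>c^*+\eta$.
\end{enumerate}

The second step adapts the contact set of \citet{LSW10}, and the constant $\eta$ comes from \citet{AS13}. KKP use both devices. Here the contact set consists of value functions instead of points $(x,z)$. For $\U=\V_{LI}$ and $\U=\V_I$, the statistics $T_n$ and $T_n^*$ are exactly the values of the linear programs given in the appendix.

The size result holds uniformly over any family $\mathcal P$ of distributions with the following property.

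\begin{enumerate}[resume*=ass]
\item\label{A2} $\displaystyle\lim_{J\to\infty}\ \sup_{F\in\mathcal P}\ \sum_{j\in\mathbb Z,\,|j|>J}\sqrt{F^2(I_j)}=0$.
\end{enumerate}

\noindent An example is the family of all $F$ for which $\E[(\log Z)^2;Z>0]$ is below a given constant.

\begin{theorem}\label{thm:test}
Suppose \ref{A1} holds, and let $\U\subset\V_I$ be non-random and contain a constant.
\begin{enumerate}
\item If $\mathcal P$ satisfies \ref{A2}, then
\[
\limsup_{r\to\infty}\ \sup_{F_A,F_B\in\mathcal P:\;F_A\succsim_\U F_B}\Prob\{\text{reject}\}\le\alpha.
\]
\item For all sample sizes and all $F_A,F_B$ with $D_\U>\eta/\sqrt r$,
\[
\Prob\{\text{do not reject}\}\le\frac C\alpha\cdot\frac{R_{n_A}(F_A^2)+R_{n_B}(F_B^2)}{D_\U-\eta/\sqrt r}.
\]
\end{enumerate}
\end{theorem}

The second part shows that the test is consistent against every fixed alternative. On $\mathcal P$ its power tends to one uniformly whenever $\sqrt r\,D_\U\to\infty$. For $\U=\V_{LI}$ this order cannot be improved in general, since the problem contains the comparison of two binomial probabilities of a loss. The first part covers every sequence of null distributions in $\mathcal P$, whereas the size theorem of KKP is stated for local sequences.

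\section{Conclusions}\label{sec:concl}

Signs of cross derivatives lead to convenient formulas, but they are not needed for inference about loss-averse and inequality-averse welfare. For bounded value functions, concavity in income reduces the worst-case difficulty of the problem to that of a histogram with doubling brackets. An analyst can therefore adopt or reject association aversion and cross-prudence on normative grounds alone.

The results have limits. The lower bounds concern the worst dependence between gains and incomes, and particular distributions may be easier. When $\sum_j\sqrt{p_j}=\infty$, we determine the optimal rate for estimation and regret but not for testing. We have not optimized the constants, which the test does not use, and we have not studied its finite-sample size.

\appendix
\bigskip
\noindent{\Large\textbf{Appendix}}

\section*{Functions used in testing}

Let $x_{-K}<\dots<x_0=0<\dots<x_K$ list zero, the observed gains and their negatives. Let $0=z_0<\dots<z_L$ list zero and the observed incomes. Consider the arrays $(v_{kl})$ with entries in $[0,1]$ such that
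\begin{enumerate}[label=(\roman*)]
\item $v_{kl}$ is non-decreasing in $k$;
\item $(v_{kl}-v_{k,l-1})/(z_l-z_{l-1})$ is non-negative and non-increasing in $l$;
\item $v_{kl}+v_{-k,l}$ is non-increasing in $k\ge0$.
\end{enumerate}
The restriction of any $v\in\V_{LI}$ to the grid is such an array. Conversely, interpolate an array bilinearly and extend it by projecting onto the rectangle spanned by the grid. Conditions (i) and (ii) make the result a member of $\V_I$. Since the grid is symmetric, $v(x,z)+v(-x,z)$ is the interpolant of the numbers in (iii). It is therefore non-increasing in $x\ge0$, which is loss aversion. For $\V_I$, omit (iii).

Both $\hat\Delta$ and $\GG^*$ are linear in the array, so $T_n$ and $T_n^*$ are values of linear programs with $O((n_A+n_B)^2)$ variables and constraints. The strict inequality defining $\hat\U$ may be made weak without changing the value, because constants satisfy it strictly. A coarser non-random grid defines a subclass, to which Theorem~\ref{thm:test} also applies.

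\section*{Proof of main results}

We write $Ff=\int f\,dF$ and $\GG_n=\sqrt n(\hat F-F)$. The symbol $\|\cdot\|_{\mathcal G}$ denotes the supremum of absolute values over $\mathcal G$, $N$ denotes a covering number, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. The $\xi_i$ are independent fair signs. Every class of value functions is separable under locally uniform convergence, so the suprema of the empirical processes below are measurable. We use five standard facts.

\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} If a separable process satisfies $\|\Psi_s-\Psi_t\|_{\psi_2}\le\varrho(s,t)$ for a pseudometric $\varrho$ of diameter $\delta$, then $\big\|\sup_{s,t}|\Psi_s-\Psi_t|\big\|_{\psi_2}\le C\int_0^\delta\sqrt{1+\log N(\eps,\varrho)}\,d\eps$ \citep[Corollary 2.2.5]{vdVW96}. In particular, if $Q$ is uniform on $m$ points and all members of $\mathcal G$ have $L_2(Q)$ norm at most $\delta$, then
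\[
\Big\|\sup_{g\in\mathcal G}\Big|\sum_i\xi_ig(i)\Big|\Big\|_{\psi_2}\le C\sqrt m\int_0^\delta\sqrt{1+\log N(\eps,\mathcal G,L_2(Q))}\,d\eps.
\]
\item\label{F2} Independent variables satisfy $\|\sum_j(\Phi_j-\E\Phi_j)\|_{\psi_2}^2\le C\sum_j\|\Phi_j\|_{\psi_2}^2$ \citep[Section 2.6]{Ver18}.
\item\label{F3} Under any probability measure, a class of sets of VC dimension $d$ has $L_1$ covering number at most $e(d+1)(2e/\delta)^d$ at radius $\delta\le1$ \citep{Haus95}.
\item\label{F4} For i.i.d.\ $\omega_i$ with law $F$, we have $\sqrt n\,\E\|\GG_n\|_{\mathcal G}\le2\E\|\sum_i\xi_ig(\omega_i)\|_{\mathcal G}$ and $\E\|\sum_i\xi_i(g(\omega_i)-Fg)\|_{\mathcal G}\le2\sqrt n\,\E\|\GG_n\|_{\mathcal G}$ \citep[Lemmas 2.3.1 and 2.3.6]{vdVW96}.
\item\label{F5} If $|g|\le1$ and $Fg^2<\delta^2<1$ on $\mathcal G$, then $\E\|\GG_n\|_{\mathcal G}\le C\mathcal J\,(1+\mathcal J/(\delta^2\sqrt n))$. Here $\mathcal J$ is the supremum over finitely supported $Q$ of the last integral in \ref{F1} \citep[Theorem 2.1]{vdVW11}.
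\end{enumerate}

We begin with five lemmas. Let $\mathcal C$ be the set of concave, non-decreasing, 1-Lipschitz functions $u:[1,2]\to[0,1]$, ordered pointwise.

\begin{lemma}\label{lem:chain}
Let $0<\eps\le1$, and let $u_0\le\dots\le u_M$ in $\mathcal C$ satisfy $\|u_k-u_{k-1}\|_\infty\ge\eps$ for each $k$. Then $M\le3\eps^{-3/2}$.
\end{lemma}

\begin{proof}
Consider the Moreau envelopes $\tilde u_k(y)=\max_{z\in[1,2]}\{u_k(z)-(y-z)^2\}$. They increase with $k$, and $\tilde u_M-\tilde u_0\le1$. Fix $k$ and choose $z^*$ with $u_k(z^*)\ge u_{k-1}(z^*)+\eps$. Let $s\in[0,1]$ be the slope of a supporting line of $u_{k-1}$ at $z^*$. For every real $t$,
\begin{align*}
\tilde u_{k-1}(z^*+t)&\le u_{k-1}(z^*)+\max_{b\in\R}\{sb-(t-b)^2\}=u_{k-1}(z^*)+st+s^2/4,\\
\tilde u_k(z^*+t)&\ge u_{k-1}(z^*)+\eps-t^2.
\end{align*}
Hence $(\tilde u_k-\tilde u_{k-1})(z^*+t)\ge[\eps-(t+s/2)^2]_+$. The right side vanishes unless $z^*+t\in[-\frac12,3]$, and its integral is $\frac43\eps^{3/2}$. Integrating over $[-\frac12,3]$ and summing over $k$ gives $\frac43\eps^{3/2}M\le\frac72$.
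\end{proof}

Comparing the areas under the $u_k$ themselves would give only $M=O(\eps^{-2})$, the exponent at which the integral in \ref{F1} diverges.

For the next lemma, let $Q$ be a probability measure with full support on a finite set $\Omega$, and fix $\zeta:\Omega\to[1,2]$. For $X:\Omega\to\R$, let $\Hc(X)$ be the set of functions
\[
\omega\mapsto U_{X(\omega)}(\zeta(\omega)),\qquad\text{where $x\mapsto U_x$ is a non-decreasing map from $\R$ to $\mathcal C$.}
\]
This set depends only on the weak order that $X$ induces on $\Omega$. Let $\tau(X,X')$ be the $Q\otimes Q$ measure of the pairs $(\omega,\omega')$ for which exactly one of $X(\omega)\ge X(\omega')$ and $X'(\omega)\ge X'(\omega')$ holds.

\begin{lemma}\label{lem:code}
(a) For $0<\delta\le1$, $\ \log N(\delta,\Hc(X),L_2(Q))\le C\delta^{-3/2}\log(e/\delta)\le C\delta^{-8/5}$.

(b) Every member of $\Hc(X)$ is within $C\tau(X,X')^{1/7}$ of a member of $\Hc(X')$ in $L_2(Q)$.
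\end{lemma}

\begin{proof}
Let $m\ge1$ be an integer. Put $\eps=1/m$, $M=\lfloor3\eps^{-3/2}\rfloor$ and $\Gamma=\{1,1+\eps,\dots,2\}\times\{0,\eps,\dots,1\}$. For $\Lambda\subset\Gamma$ define
\[
u_\Lambda=\inf\{u\in\mathcal C:\ u(t)\ge h\text{ for all }(t,h)\in\Lambda\}.
\]
The constant one is admissible and $\mathcal C$ is closed under pointwise infima. So $u_\Lambda$ is the least admissible member of $\mathcal C$, and it increases with $\Lambda$.

A \emph{code} is a list $L$ of $M$ pairs $(\gamma_l,E_l)$ with $\gamma_l\in\Gamma$ and $E_l\subset\Omega$. It defines the function
\[
f_L(\omega)=u_{\{\gamma_l:\ \omega\in E_l\}}(\zeta(\omega)).
\]
Call $\{X\ge x\}$, for $x\in\R\cup\{\infty\}$, an upper set of $X$. If every $E_l$ is an upper set of $X$, then $f_L\in\Hc(X)$. If $L'$ is obtained by replacing each $E_l$ with a set $E_l'$ such that $Q(E_l\triangle E_l')\le\beta$, then $f_L=f_{L'}$ outside a set of measure at most $M\beta$. Thus
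\begin{equation}\label{eq:swap}
\|f_L-f_{L'}\|_{L_2(Q)}\le\sqrt{M\beta}.
\end{equation}

We claim that each $f\in\Hc(X)$ is uniformly within $3\eps$ of some $f_L$ built from upper sets of $X$. Let $U$ represent $f$. Start with $\Lambda=\emptyset$, so that $u_\Lambda=0$, and visit the values $x$ of $X$ in increasing order. We maintain $u_\Lambda\le U_x$, which is preserved when $x$ increases.

Suppose that $U_x(z)-u_\Lambda(z)>3\eps$ for some $z$. Let $t$ be the grid abscissa in $[z,z+\eps)$, and let $h$ be the largest grid height not exceeding $U_x(t)$. Since $U_x$ is non-decreasing and $u_\Lambda$ is 1-Lipschitz,
\[
h>U_x(t)-\eps>u_\Lambda(z)+2\eps\ge u_\Lambda(t)+\eps.
\]
Add $(t,h)$ to $\Lambda$ and append $((t,h),\{X\ge x\})$ to the list. The function $U_x$ remains admissible, so $u_\Lambda\le U_x$ still holds, and $u_\Lambda(t)$ has risen by more than $\eps$. Repeat until $U_x-u_\Lambda\le3\eps$, and then pass to the next value of $X$.

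By Lemma~\ref{lem:chain} there are at most $M$ additions in all. Pad the list with empty sets. If $X(\omega)=x$, then $\{\gamma_l:\omega\in E_l\}$ is the set $\Lambda$ at the end of the visit to $x$. This proves the claim.

For (a), take $\beta=\eps^2/M$. The upper sets of $X$ are nested, so at most $1+1/\beta$ of them suffice to approximate all the others to within $\beta$ in measure. By the claim and \eqref{eq:swap},
\[
N(4\eps,\Hc(X),L_2(Q))\le\big[(m+1)^2(1+Mm^2)\big]^M.
\]
Choosing $m=\lceil4/\delta\rceil$ gives (a).

For (b), write $\tau=\tau(X,X')$. If $\tau=0$, the two weak orders coincide and so do the two classes. Let $\tau>0$, and let $E$ be an upper set of $X$. Among the values of $X'$ and $\infty$, let $x'$ be the largest with $Q(E\cap\{X'<x'\})\le\sqrt\tau$. We show that
\[
Q(E^c\cap\{X'\ge x'\})\le\sqrt\tau.
\]
This is trivial if $x'=\infty$. Otherwise, maximality gives $Q(E\cap\{X'\le x'\})>\sqrt\tau$. Every pair with $\omega\in E^c\cap\{X'\ge x'\}$ and $\omega'\in E\cap\{X'\le x'\}$ has $X(\omega)<X(\omega')$ and $X'(\omega)\ge X'(\omega')$. The product of the measures of these two sets is therefore at most $\tau$, and the bound follows.

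Thus each upper set of $X$ is within $2\sqrt\tau$ of an upper set of $X'$. By the claim and \eqref{eq:swap}, each $f\in\Hc(X)$ is within $3\eps+(6\eps^{-3/2}\sqrt\tau)^{1/2}$ of a member of $\Hc(X')$. Take $m=\lceil\tau^{-1/7}\rceil$.
\end{proof}

\begin{lemma}\label{lem:rad}
Fix records $\omega_1,\dots,\omega_n$, of which $n_j$ have income in $I_j$. If $\mathcal X$ has ranking dimension at most $d$, then
\[
\E\sup_{X\in\mathcal X,\;v\in\V_I}\Big|\sum_{i=1}^n\xi_i\,v(X(\omega_i),Z(\omega_i))\Big|\le C\Big(\sum_j\sqrt{n_j}+\sqrt{dn}\Big).
\]
\end{lemma}

\begin{proof}
For each occupied bracket, let $\Omega_j$ be the set of indices with income in $I_j$, and let $Q_j$ be uniform on it. Put $\zeta=Z/2^j$, or $\zeta=1$ for the zero bracket. Let $\Hc_j(X)$ and $\tau_j$ be the corresponding objects of Lemma~\ref{lem:code}.

For $v\in\V_I$, the function $t\mapsto v(x,2^jt)$ is concave and non-decreasing on $[0,\infty)$ with values in $[0,1]$. Its slopes on $[1,2]$ are at most its increment over $[0,1]$, so its restriction to $[1,2]$ belongs to $\mathcal C$. For the zero bracket use the constant function $v(x,0)$. In both cases the restriction of $v(X,Z)$ to $\Omega_j$ lies in $\Hc_j(X)$. The supremum in the lemma is therefore at most $\sup_X\sum_j\Phi_j(X)$, where
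\[
\Phi_j(X)=\sup_{f\in\Hc_j(X)}\Big|\sum_{i\in\Omega_j}\xi_if(i)\Big|.
\]
By Lemma~\ref{lem:code}(a), the entropy integral of $\Hc_j(X)$ up to $\delta\le1$ is at most $C\delta^{1/5}$. So \ref{F1} gives $\E\Phi_j(X)\le C\sqrt{n_j}$ for every $X$. It remains to show that the centered process
\[
\Psi(X)=\sum_j\big(\Phi_j(X)-\E\Phi_j(X)\big)
\]
satisfies $\E\sup_X\Psi(X)\le C\sqrt{dn}$. This process depends on $X$ only through one of finitely many weak orders. If $d=0$, there is only one order and the expectation is zero. Assume $d\ge1$.

Apply Lemma~\ref{lem:code}(b) in both directions. It shows that $|\Phi_j(X)-\Phi_j(X')|$ is at most the supremum of $|\sum_{i\in\Omega_j}\xi_i(f-f')(i)|$ over the pairs $f\in\Hc_j(X)$, $f'\in\Hc_j(X')$ at distance at most $\min\{1,C\tau_j(X,X')^{1/7}\}$. These differences obey the entropy bound of Lemma~\ref{lem:code}(a) with a larger constant. By \ref{F1},
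\[
\|\Phi_j(X)-\Phi_j(X')\|_{\psi_2}\le C\sqrt{n_j}\;\tau_j(X,X')^{1/35}.
\]
Different brackets involve different signs $\xi_i$ and are therefore independent. By \ref{F2} and Jensen's inequality,
\[
\|\Psi(X)-\Psi(X')\|_{\psi_2}^2\le C\sum_jn_j\,\tau_j(X,X')^{2/35}\le Cn\,\bar\tau(X,X')^{2/35},\qquad\bar\tau=\sum_j\frac{n_j}n\tau_j.
\]
Now $\bar\tau$ is the $L_1$ distance between the sets that define the ranking dimension, under the single probability measure $\sum_j(n_j/n)\,Q_j\otimes Q_j$. By \ref{F3}, the pseudometric $\bar\tau^{1/35}$ has entropy at most $Cd\log(e/\eps)$ at radius $\eps\le1$. Since $\Psi$ is centered, a last application of \ref{F1} gives $\E\sup_X\Psi(X)\le C\sqrt{dn}$.
\end{proof}

\begin{lemma}\label{lem:equi}
Let $\mathcal P$ satisfy \ref{A2}. Then $\sup_{F\in\mathcal P}N(\delta,\V_I,L_2(F))<\infty$ for every $\delta>0$, and
\[
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{F\in\mathcal P}\ \E\sup\big\{|\GG_n(v-v')|:\ v,v'\in\V_I,\ \|v-v'\|_{L_2(F)}<\delta\big\}=0.
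\]
\end{lemma}

\begin{proof}
Let $\chi$ indicate that income is zero or lies in a bracket with $|j|\le J$. Let $t_J$ be the supremum in \ref{A2}. Each function $(1-\chi)v$ has $L_2(F)$ norm at most $t_J$. By \ref{F4} and Lemma~\ref{lem:rad} with $d=0$, applied to the observations with $\chi=0$, we have $\E\|\GG_n\|_{(1-\chi)\V_I}\le Ct_J$.

For a finitely supported $Q$, apply Lemma~\ref{lem:code}(a) to $Q$ conditioned on each of the $2J+2$ remaining brackets, and combine the covers. This gives
\[
\log N(\delta,\chi\V_I,L_2(Q))\le C(J+1)\delta^{-8/5}.
\]
A finite $\delta$-separated set in $L_2(F)$ is $\delta/2$-separated under some empirical measure, by the law of large numbers. The bound therefore extends to $F$ with a larger constant. Taking $J$ large proves the first assertion.

By \ref{F5}, the contribution of $\chi\V_I$ to the limit superior in the lemma is at most $C\sqrt{J+1}\,\delta^{1/5}$. The contribution of $(1-\chi)\V_I$ is at most $Ct_J$. Let $\delta\downarrow0$ and then $J\to\infty$.
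\end{proof}

Both lower bounds use the following construction. Fix $G$. Let $\B_1,\dots,\B_K$ be disjoint bounded intervals, possibly including $\{0\}$, listed from the highest incomes to the lowest. We call them blocks and assume $q_k=G(\B_k)>0$. Fix amplitudes $a_k\in[0,1]$ and continuous non-decreasing functions of income
\[
0=h_0\le h_1\le\dots\le h_{K+1}=1,\qquad g_k=h_k-h_{k-1}.
\]
Let $b$ exceed the supremum of all the blocks. Choose numbers $y_k^\pm>b$ so that the intervals $[-y_k^\pm,\,b-y_k^\pm]$ are disjoint and appear from left to right in the order $(1,-),(1,+),(2,-),(2,+),\dots$

For $\sigma\in\{-1,1\}^K$, and for $\sigma=0$, define $F_\sigma$ as follows. Draw $Z$ from $G$. If $Z$ lies in no block, put $X=Z$. If $Z\in\B_k$, first define $\tilde Z$ and $m_k$.
\begin{itemize}
\item If $G$ is atomless, let $\tilde Z=Z$ and let $m_k$ be a median of $G$ on $\B_k$.
\item Otherwise, let $\tilde Z$ equal $0$ or $b$ according to an independent fair coin, and let $m_k=b/2$.
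\end{itemize}
In both cases the sign $S$ of $\tilde Z-m_k$ is a fair sign given $Z\in\B_k$. Draw a second sign $T$ with
\[
\Prob\{T=t\mid Z,\tilde Z\}=\tfrac12(1+\sigma_ka_kSt),
\]
and put $X=\tilde Z-y_k^T$. Every $F_\sigma$ has income marginal $G$. If $G$ is atomless, $Z-X$ equals each $y_k^\pm$ with probability $q_k/2$ and equals zero otherwise. All the $F_\sigma$ then share a status quo.

\begin{lemma}\label{lem:lower}
Suppose that $0<\gamma_k<\frac12\E[g_k(Z);\,Z\in\B_k,\,S=t]$ for each $k$ and for $t=\pm1$. There is a finite class $\U_0\subset\V_L$, contained in $\V_{LI}$ if all $h_k$ are concave, such that the pairs $(F_A,F_B)=(F_\sigma,F_0)$, $\sigma\in\{-1,1\}^K$, have the following properties.

(a) For each $\sigma$, some $v\in\U_0$ has $\Delta(v)\le-\sum_ka_k\gamma_k$.

(b) Let $\lambda_k$ bound the total variation distance between $F_\sigma^{\otimes n}$ and $F_{\sigma'}^{\otimes n}$ whenever $\sigma$ and $\sigma'$ differ only in coordinate $k$. For every recommendation there is a $\sigma$ at which the expected maximal regret over $\U_0$ is at least $\frac14\sum_ka_k\gamma_k(1-\lambda_k)$.
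\end{lemma}

\begin{proof}
A \emph{ramp} on an interval is the function that equals zero to its left, equals one to its right, and is linear in between. Given ramps $\varphi_1,\dots,\varphi_{K+1}$ on disjoint subintervals of $(-\infty,0)$, ordered from left to right, put
\begin{equation}\label{eq:ramps}
v(x,z)=\sum_{k=1}^{K+1}\varphi_k(x)g_k(z).
\end{equation}
Each section $v(x,\cdot)$ is a convex combination of two consecutive $h_k$. The function $v$ is non-decreasing in $x$ and equals one for $x\ge0$. Hence $v\in\V_L$, and $v\in\V_{LI}$ if the $h_k$ are concave.

For $s\in\{-1,0,1\}^K$ and a small $\iota>0$, define $v_s$ by placing $\varphi_k$
\begin{itemize}
\item on $[m_k-y_k^+,\ m_k-y_k^++\iota]$ if $s_k=1$;
\item on $[m_k-y_k^--\iota,\ m_k-y_k^-]$ if $s_k=-1$;
\item on $[-y_k^--\iota,\ -y_k^-]$ if $s_k=0$.
\end{itemize}
Place $\varphi_{K+1}$ strictly between $b-y_K^+$ and zero. Let $\U_0$ consist of the $v_s$.

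When $Z\in\B_k$ we have $v_s(X,Z)=h_{k-1}(Z)+\varphi_k(X)g_k(Z)$. The welfare difference between $F_\sigma$ and $F_0$ is therefore
\[
\Delta_\sigma(v_s)=\sum_k\frac{\sigma_ka_k}2\,\E\Big[S\,g_k(Z)\big\{\varphi_k(\tilde Z-y_k^+)-\varphi_k(\tilde Z-y_k^-)\big\};\ Z\in\B_k\Big].
\]
The term in braces is zero if $s_k=0$. Otherwise it tends almost surely to the indicator of $\{S=s_k\}$ as $\iota\downarrow0$. For small $\iota$, the $k$th summand is thus $\sigma_ks_ka_k$ times a number that is at least $\gamma_k$. Taking $s=-\sigma$ proves (a).

For (b), let $H(\sigma,\sigma')=\sum_{k:\,\sigma_k\ne\sigma'_k}a_k\gamma_k$ and take $s=(\sigma-\sigma')/2$. Then $\Delta_\sigma(v_s)\ge H(\sigma,\sigma')$ and $\Delta_{\sigma'}(v_s)\le-H(\sigma,\sigma')$. Given the data, let $L(\sigma)$ be the maximal regret of the recommendation over $\U_0$ when the truth is $\sigma$. Evaluating both regrets at $v_s$ gives
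\[
L(\sigma)+L(\sigma')\ge(1-\rho(v_s))H(\sigma,\sigma')+\rho(v_s)H(\sigma,\sigma')=H(\sigma,\sigma').
\]
A minimizer $\hat\sigma$ of $L$ is a function of the data, and it satisfies $L(\sigma)\ge H(\sigma,\hat\sigma)/2$ for all $\sigma$.

We finish with Assouad's argument \citep[see][Chapter 2]{Tsy09}. The sample from $F_0$ carries no information about $\sigma$. Pair each $\sigma$ with the vector that differs from it only in coordinate $k$. The two probabilities of $\hat\sigma_k\ne\sigma_k$ add up to at least $1-\lambda_k$. The average over $\sigma$ of $\E H(\sigma,\hat\sigma)$ is therefore at least $\frac12\sum_ka_k\gamma_k(1-\lambda_k)$, which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The count $n_j$ is a non-negative integer with mean $np_j$, so $\E\sqrt{n_j}\le\min\{np_j,\sqrt{np_j}\}$. Thus
\begin{equation}\label{eq:counts}
\E\sum_j\sqrt{n_j}\le nR_n(F^2).
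\end{equation}
Together with \ref{F4} and Lemma~\ref{lem:rad} for $d=0$, this proves \eqref{eq:upper}. Applying it to both samples gives the last inequality in \eqref{eq:minimax}.

Given an estimator, recommend $A$ exactly when $\tilde\Delta(v)\ge0$. The regret at $v$ is then at most $|\tilde\Delta(v)-\Delta(v)|$. This gives the middle inequality.

For the first inequality, take as blocks any finitely many brackets of positive mass. Put $h_k(z)=\min\{z/2^{j+1},1\}$ if $\B_k=I_j$ with $j\in\mathbb Z$, and put $h_k=1$ if $\B_k=\{0\}$. These functions are concave and increase with $k$. On $\B_k$ we have $h_k\ge\frac12$ and $h_{k-1}\le h_k/2$, so $g_k\ge\frac14$ there. Hence $\frac12\E[g_k(Z);Z\in\B_k,S=t]\ge q_k/16$, and we may take $\gamma_k=q_k/17$.

Choose $a_k=\frac14\min\{1,(nq_k)^{-1/2}\}$. If $\sigma$ and $\sigma'$ differ only in coordinate $k$, the $\chi^2$ divergence between $F_\sigma$ and $F_{\sigma'}$ equals $4q_ka_k^2/(1-a_k^2)\le8q_ka_k^2$. This bounds the Kullback--Leibler divergence. By Pinsker's inequality, the total variation distance between the samples is at most $2a_k\sqrt{nq_k}\le\frac12$. Lemma~\ref{lem:lower}(b) now gives
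\[
\Reg_n(\U,G)\ge\frac18\sum_ka_k\gamma_k=\frac1{544}\sum_k\min\left\{q_k,\sqrt{q_k/n}\right\}.
\]
Take the supremum over finite sets of brackets. For atomless $G$ all the pairs used share a status quo, which proves the last statement.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:donsker}]
The quantity $\sqrt nR_n(G)=\sum_j\min\{\sqrt n\,p_j,\sqrt{p_j}\}$ increases to $\sum_j\sqrt{p_j}$. Conditions 1 and 2 are therefore equivalent by Theorem~\ref{thm:main}. Under condition 1, the family $\{F\}$ satisfies \ref{A2}. Lemma~\ref{lem:equi} then gives total boundedness and asymptotic equicontinuity, which imply condition 3.

Assume condition 3. Let $F$ have $X=-2^j$ when $Z\in I_j$, $j\in\mathbb Z$, and $X=0$ when $Z=0$. The limit process $\GG$ is tight and Gaussian, so $\E\|\GG\|_\U<\infty$. Take finitely many brackets $I_j$, $j\in\mathbb Z$, of positive mass as blocks, with $h_k$ as in the previous proof.

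In \eqref{eq:ramps}, place $\varphi_k$ just to the left of the value of $X$ on $\B_k$ if $s_k=1$, and just to its right if $s_k=0$. Keep $\varphi_{K+1}$ fixed. The resulting $v_s\in\V_{LI}$, $s\in\{0,1\}^K$, satisfy $v_s=v_0+\sum_ks_kf_k$ almost surely, where $f_k=g_k(Z)1\{Z\in\B_k\}$. By the Cauchy--Schwarz inequality, $\mathrm{Var}(f_k)\ge(1-q_k)Ff_k^2\ge q_k(1-q_k)/16$. Therefore
\[
2\E\|\GG\|_\U\ge\E\Big[\max_s\GG v_s-\min_s\GG v_s\Big]=\sum_k\E|\GG f_k|\ge\frac1{\sqrt{8\pi}}\sum_k\sqrt{q_k(1-q_k)}.
\]
The left side does not depend on the blocks, and at most one $p_j$ exceeds $\frac12$. Condition 1 follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loss}]
Since $G$ is atomless, there are $K$ disjoint bounded intervals $\B_k$, each of mass $0.9/K$. Let $h_k$ be a ramp in $z$ on a short interval that starts at the left endpoint of $\B_k$. Then $h_{k-1}=0$ on $\B_k$. As the ramps steepen, $\frac12\E[g_k(Z);Z\in\B_k,S=t]$ tends to $0.225/K$. We may therefore take $\gamma_k=1/(5K)$ and $a_k=1$. Changing $\sigma_k$ matters only if some observation falls in $\B_k$, so $\lambda_k=n/K$ is admissible. Lemma~\ref{lem:lower}(b) gives $\Reg_n(\V_L,G)\ge(1-n/K)/20$. Let $K\to\infty$.

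By Lemma~\ref{lem:lower}(a), every pair $(F_\sigma,F_0)$ has $D_{\V_L}\ge1/5$, while $(F_0,F_0)$ satisfies the null. Draw $\sigma$ uniformly and then draw a sample from $F_\sigma$. Given incomes no two of which lie in the same block, the signs $T$ are independent and fair, as they are under $F_0$. The mixture is thus within $n^2/K$ of $F_0^{\otimes n}$ in total variation. The average power over $\sigma$ is at most $\alpha+n^2/K$. Let $K\to\infty$. All the pairs used share a status quo.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:s}]
For $v\in\V_S$, define two functions on $\R\times[0,\infty)$ by
\[
v^+(y,t)=v(t,\max\{y,0\}),\qquad v^-(y,t)=1-v(-t,\max\{-y,0\}).
\]
Both belong to $\V_I$. We have $v(X,Z)=v^+(Z,|X|)$ when $X\ge0$, and $v(X,Z)=1-v^-(-Z,|X|)$ when $X<0$. Use \ref{F4}, split the observations by the sign of $X$, and apply Lemma~\ref{lem:rad} and \eqref{eq:counts} to each part, with $|X|$ in the role of income. The constant one contributes at most $\sqrt n\le nR_n$ to the expected signed sum.
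\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ref} and Corollary \ref{cor:target}]
Since $\pi\in\{0,1\}$ and $v\in[0,1]$, we have $\pi v=\phi(\pi+v)$ with $\phi(t)=[t-1]_+$. This map is 1-Lipschitz and vanishes at zero. Applying such a map coordinatewise at most doubles the expected supremum of the absolute signed sum \citep[Theorem 4.12]{LT91}. Given the records, therefore,
\[
\E\sup_{v,X,\pi}\Big|\sum_i\xi_i\pi_i\,v(X_i,Z_i)\Big|\le2\E\sup_\pi\Big|\sum_i\xi_i\pi_i\Big|+2\E\sup_{v,X}\Big|\sum_i\xi_i\,v(X_i,Z_i)\Big|,
\]
where the subscript $i$ denotes evaluation at $\omega_i$. By \ref{F1} and \ref{F3}, the first term is at most $C\sqrt{(d_2+1)n}$. Lemma~\ref{lem:rad} bounds the second. Now \eqref{eq:ref} follows from \ref{F4}, \eqref{eq:counts} and $n^{-1/2}\le R_n(G)$.

The regret of a sample maximizer is at most twice the largest error in $W_{v,X}(\pi)$. The rules $1-\pi$ have the same VC dimension as $\Pi$. Applying \eqref{eq:ref} to each arm proves the corollary.
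\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
Let $\GG_k=\sqrt{n_k}(\hat F_k-F_k)$ and
\[
\GG=\sqrt r\,(\Delta-\hat\Delta)=\sqrt{\tfrac r{n_B}}\,\GG_B-\sqrt{\tfrac r{n_A}}\,\GG_A.
\]
Then $T_n=\sup_{v\in\U}[\GG(v)-\sqrt r\,\Delta(v)]$. The sign process can be written as
\[
\GG_k^*(f)=\frac1{\sqrt{n_k}}\sum_i\xi_{ki}\big[f(X_{ki},Z_{ki})-F_kf\big]-\Big(\frac1{n_k}\sum_i\xi_{ki}\Big)\GG_k(f).
\]
By \ref{F4}, every non-random class $\mathcal G$ of value functions, or of their differences, satisfies
\begin{equation}\label{eq:desym}
\E\|\GG_k^*\|_{\mathcal G}\le3\,\E\|\GG_k\|_{\mathcal G}.
\end{equation}

\emph{Size.} Take any sequence of sample sizes with $r\to\infty$ and any sequence of null pairs in $\mathcal P$. Define
\[
\U_n=\{v\in\U:\sqrt r\,\Delta(v)\le\kappa_r/2\},\qquad M_n=\sup_{\U_n}\GG,\qquad M_n^*=\sup_{\U_n}\GG^*.
\]
The class $\U_n$ is non-random and contains a constant, so $M_n\ge0$. By \eqref{eq:upper} and \ref{A2}, $\E\|\GG\|_{\V_I}$ is bounded. Hence $\|\GG\|_{\V_I}<\kappa_r/2$ with probability tending to one. On this event $\U_n\subset\hat\U$, and $\GG-\sqrt r\,\Delta$ is negative on $\U\setminus\U_n$. Since $\Delta\ge0$ on $\U$, we obtain
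\begin{equation}\label{eq:sandwich}
T_n\le M_n,\qquad M_n^*\le T_n^*.
\end{equation}

We next show that the bounded Lipschitz distance between the law of $M_n$ and the conditional law of $M_n^*$ tends to zero in probability. Fix $\eps>0$. By Lemma~\ref{lem:equi} and \eqref{eq:desym}, there are an integer $N$ and non-random $v_{n1},\dots,v_{nN}\in\U_n$ such that, for all large $r$,
\[
\E\big|M_n-\max_l\GG(v_{nl})\big|+\E\big|M_n^*-\max_l\GG^*(v_{nl})\big|\le\eps.
\]
Every subsequence has a further subsequence along which the covariance matrix of $(\GG(v_{nl}))_{l\le N}$ converges. The functions are bounded, so the conditional covariance matrix of $(\GG^*(v_{nl}))_{l\le N}$ converges in probability to the same limit. Both vectors are sums of independent centered terms of size $O(r^{-1/2})$, the second conditionally on the data. By the Lindeberg theorem they have the same normal limit, the second conditionally and in probability. So do their maxima. As $\eps$ is arbitrary, the assertion follows.

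Let $H_n$ be the distribution function of $M_n$, and let $H_n^*$ be the conditional distribution function of $M_n^*$. Their L\'evy distance also tends to zero in probability. Fix $0<\lambda<\min\{\eta,1-\alpha\}$. With probability tending to one, \eqref{eq:sandwich} holds and
\[
1-\alpha\le H_n^*(c^*)\le H_n(c^*+\lambda)+\lambda.
\]
Then $c^*+\eta$ is at least the non-random $(1-\alpha-\lambda)$-quantile of $M_n$, and rejection requires $M_n$ to exceed that quantile. The rejection probability is at most $\alpha+\lambda+o(1)$. Let $\lambda\downarrow0$.

\emph{Power.} We have $T_n\ge\sqrt r\,D_\U-\|\GG\|_{\V_I}$. By Markov's inequality, $c^*\le\alpha^{-1}\E^*\|\GG^*\|_{\V_I}$, where $\E^*$ is the expectation given the data. If the test does not reject, then
\[
\sqrt r\,D_\U-\eta\le\|\GG\|_{\V_I}+\alpha^{-1}\E^*\|\GG^*\|_{\V_I}.
\]
By \eqref{eq:upper} and \eqref{eq:desym}, the right side has expectation at most $C\alpha^{-1}\sqrt r\,[R_{n_A}(F_A^2)+R_{n_B}(F_B^2)]$. Markov's inequality completes the proof.
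\end{proof}

\end{document}
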